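# Optimal Advantages and Frequency Transfer in Continuous-Time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-based methods for continuous-time reinforcement learning (RL) solve a Bellman equation at a decision interval $h$ and act greedily on the rescaled advantage. This approach presumes that the optimal advantage has a limit as $h\downarrow0$, and that its greedy policy remains good at other decision frequencies. For problems in which actions affect the noise, both presumptions have, to our knowledge, been open. We prove both for nondegenerate diffusions with Lipschitz data. The optimal advantages converge uniformly. A policy that is greedy at interval $h$ loses $O(\sqrt{\max\{h,\delta\}})$ when executed at any interval $\delta$, including in continuous time. This rate is optimal, and its constant does not depend on the policy regularizer. The proof rests on a new estimate that bounds the oscillation of an action gap by the gap's own local average. Without nondegeneracy both conclusions fail: in a three-action example, doubling the decision frequency costs a constant, however small $h$ is.

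## 1 Introduction

Controllers for physical and financial systems are often trained at one decision frequency and run at another. Action values are poorly suited to this, since an action held for a short time $h$ barely changes the expected return. Baird [2] therefore proposed learning the rescaled advantage $(Q_h-V_h)/h$. Tallec et al. [15] turned this proposal into a deep RL algorithm, and Jia and Zhou [10] built a theory of learning around its continuous-time counterpart.

The limit theorems behind these methods fix a policy and then send $h$ to zero. A learning algorithm, however, targets the *optimal* advantage at interval $h$. The associated policy changes with $h$ and is typically discontinuous. Two questions follow. Does the optimal advantage converge? Is its greedy policy nearly optimal at other frequencies? Pham et al. [14] recently studied the second question for regularized policies and the continuous-time problem.

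Convergence of values [8, 12] answers neither. When actions affect the diffusion, the advantage contains second differences of $V_h$ at scale $\sqrt h$. Even an $O(h)$ error in value is then compatible with an order-one error in advantage. We answer both questions through four contributions.

**Convergence of the Optimal Advantage.** First, we prove that the optimal advantages of a nondegenerate diffusion converge uniformly, at a polynomial rate.

**A Relative Estimate for Action Gaps.** Second, we show that the Hölder oscillation of an action's gap is bounded by a multiple of its local average, up to a small error. The gap of a nearly optimal action is therefore nearly flat.

**Frequency Transfer at the Optimal Rate.** Third, we prove that a policy greedy at interval $h$ loses $O(\sqrt{h\vee\delta})$ at interval $\delta$. The exponent does not depend on the dimension or the ellipticity. The result needs no regularization and no continuity of the policy, and it tolerates errors in the learned advantage.

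**Two Obstructions.** Fourth, we give examples showing that the exponent cannot be improved and that nondegeneracy cannot be dropped.

## 2 Setting

**Notation:** We write $\mathscr P(\mathsf Y)$ for the Borel probability measures on $\mathsf Y$, $B_R(z)$ for a ball in $\mathbb R^d$, and $\operatorname{avg}_B$ for the average over $B$. We set $\Sigma:M:=\operatorname{tr}(\Sigma M)$ and $\langle y\rangle_R:=1+|y|/R$. Constants $C$, and those hidden in $O(\cdot)$, depend only on $d$ and on the parameters $\Lambda,\beta$ below.

### 2.1 Controlled Diffusions

The state space is $\mathbb R^d$, the action space $\mathsf A$ is a compact metric space, and the discount rate is $\beta>0$. While action $a$ is held, rewards accrue at rate $r(X_t,a)$ and
$$\mathrm dX_t=b(X_t,a)\,\mathrm dt+\sigma(X_t,a)\,\mathrm dB_t. \tag{2.1}$$

**Assumption 2.1.** The functions $b,\sigma,r$ are continuous, bounded by $\Lambda$, and $\Lambda$-Lipschitz in the state.

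**Assumption 2.2.** The matrix $\Sigma:=\sigma\sigma^\top$ takes values in $\mathsf S:=\{\Sigma:\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I\}$.

Both are in force unless we say otherwise. For the solution of (2.1) started at $x$, set
$$\mathcal P_h^af(x):=\mathbb Ef(X_h),\qquad r_h(x,a):=\frac1h\,\mathbb E\int_0^he^{-\beta t}r(X_t,a)\,\mathrm dt .$$

A *regularizer* is a Borel function $\Omega:\mathscr P(\mathsf A)\to[0,\infty]$ with minimum $0$. Standard RL has $\Omega=0$. Entropy-regularized RL has $\Omega=\lambda\,\mathrm{KL}(\cdot\,\|\,\mu_0)$. None of our constants depends on $\Omega$.

A *policy* is a Borel map $\pi:\mathbb R^d\to\mathscr P(\mathsf A)$. To execute it at interval $\delta>0$, the agent draws $a_j\sim\pi(X_{j\delta})$ and holds it for time $\delta$. This earns
$$V_\delta^\pi(x):=\mathbb E\sum_{j\ge0}\delta e^{-\beta j\delta}\big[r_\delta(X_{j\delta},a_j)-\Omega(\pi(X_{j\delta}))\big].$$
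For $\delta=0$ we use the relaxed dynamics of [16]. Given a progressively measurable control $\mu_t\in\mathscr P(\mathsf A)$, the drift, the covariance and the reward rate are the $\mu_t$-averages of $b$, $\Sigma$ and $r$. The penalty $\Omega(\mu_t)$ is subtracted from the reward rate. Let $V_0$ be the optimal value over all such controls, in the weak formulation.

We write $V_0^\pi$ for the value of $\mu_t=\pi(X_t)$. A weak solution exists because the coefficients are bounded, measurable and nondegenerate [11, Theorem 2.6.1]. It need not be unique, and our bounds hold for every one.

### 2.2 Advantages and Greedy Policies

For $\delta>0$ and $\mu\in\mathscr P(\mathsf A)$, define
$$H_\delta^\mu f:=\int\Big[r_\delta(\cdot,a)+\frac{e^{-\beta\delta}\mathcal P^a_\delta f-f}{\delta}\Big]\mu(\mathrm da)-\Omega(\mu),$$
$$H_0^\mu f:=\int\big[r+b\cdot\nabla f+\tfrac12\Sigma:D^2f-\beta f\big]\,\mathrm d\mu-\Omega(\mu).$$
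Throughout, $h\in(0,1]$. The optimal value $V_h$ is the unique bounded solution of the Bellman equation $\sup_\mu H_h^\mu V_h=0$. The usual contraction argument shows that $V_h$ is continuous and $|V_h|\le\Lambda/\beta$. The *optimal advantage* and the *action gap* are
$$A_h(x,a):=r_h(x,a)+\frac{e^{-\beta h}\mathcal P_h^aV_h(x)-V_h(x)}{h},\qquad G_h(x,\mu):=\Omega(\mu)-\int A_h(x,a)\,\mu(\mathrm da).$$
Thus $G_h\ge0$ and $\inf_\mu G_h(x,\mu)=0$. From now on, $\mu$ ranges over measures with $\Omega(\mu)<\infty$.

**Definition 2.3.** A policy $\pi$ is *$\eta$-greedy at $h$* if $G_h(x,\pi(x))\le\eta$ for all $x$. It is *greedy* if this holds with $\eta=0$.

Under entropy regularization, the greedy policy is the Gibbs policy $e^{A_h(x,a)/\lambda}\mu_0(\mathrm da)$. If a learned advantage is uniformly within $\eta/2$ of $A_h$, then any policy greedy for it is $\eta$-greedy.

## 3 The Optimal Advantage

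The function $V_h$ is a maximum over actions, and it generally has kinks. Our first result says that it behaves like a $C^{2,\alpha}$ function at all scales above $\sqrt h$. The exponent $\alpha\in(0,1/2)$ depends only on $d$ and $\Lambda$, and is fixed in Appendix A. Proofs are collected in Appendix B.

**Proposition 3.1.** For every $z$ there is a quadratic polynomial $P_z^h$, whose coefficients in $y-z$ are bounded by $C$, such that
$$|V_h(y)-P^h_z(y)|\le C\big(\sqrt h+|y-z|\big)^{2+\alpha}\qquad\forall y\in\mathbb R^d.$$

This regularity lets us pass from convergence of values to convergence of advantages.

**Theorem 3.2.** The function $V_0$ belongs to $C^{2,\alpha}$. With $A_0:=r+b\cdot\nabla V_0+\frac12\Sigma:D^2V_0-\beta V_0$,
$$\sup_{x,a}|A_h(x,a)-A_0(x,a)|\le Ch^{\alpha/6}.$$

In particular, any two actions that $A_0$ ranks strictly are ranked the same way at every sufficiently high frequency.

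### 3.1 The Averaged Action Gap

The exponent $\alpha$ comes from the Evans–Krylov theorem and may be very small. A performance bound derived from Theorem 3.2 would inherit it. To do better, we compare the oscillation of each gap with the size of that same gap.

**Definition 3.3.** Let $\rho_s(y):=c_d\,s^2(s^2+|y|^2)^{-(d+2)/2}$, normalized to have integral one. The *averaged action gap* at scale $s$ is
$$\Gamma_s(x,\mu):=\int\rho_s(y-x)\,G_h(y,\mu)\,\mathrm dy .$$

**Theorem 3.4.** There is a constant $C$ such that, for all $x$, all $\mu$ and all $S\ge C\sqrt h$,
$$|G_h(y,\mu)-G_h(x,\mu)|\le C\Big(\frac{\sqrt h+|y-x|}{S}\Big)^{\alpha}\big(\Gamma_S(x,\mu)+S\big)\qquad\forall y\in B_S(x). \tag{3.1}$$
Hence, for $\sqrt h\le s\le S$,
$$\Gamma_s(x,\mu)\le G_h(x,\mu)+C(s/S)^\alpha\big(\Gamma_S(x,\mu)+S\big). \tag{3.2}$$

We will use (3.2) only at a fixed ratio $S/s$. The size of $\alpha$ then affects constants but not rates.

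## 4 Frequency Transfer

We can now state the main result.

**Theorem 4.1.** We have $\|V_h-V_0\|_\infty\le C\sqrt h$. If $\pi$ is $\eta$-greedy at $h$, then for every $\delta\in[0,1]$,
$$\|V_0-V_\delta^\pi\|_\infty+\|V_\delta-V_\delta^\pi\|_\infty\le C\big(\sqrt{h\vee\delta}+\eta\big).$$

A single policy is therefore $O(\sqrt h)$-optimal at every frequency above the one at which it was learned. At lower frequencies, it loses $O(\sqrt\delta)$.

For example, let $\mathsf A$ be finite and $\mu_0$ uniform, so that $0\le\Omega\le\lambda\log|\mathsf A|$. The unregularized return of the Gibbs policy then falls short of the unregularized continuous-time optimum by at most $C\sqrt{h\vee\delta}+\beta^{-1}\lambda\log|\mathsf A|$. No relation between $\lambda$ and $h$ is required.

### 4.1 Mollified Values

Changing the frequency changes the state distribution, and for a discontinuous policy this change is hard to control. We avoid comparing state distributions. Instead, we construct test functions that satisfy Bellman inequalities at every state. Set $W_s:=\rho_s*V_h$ and $\varepsilon:=\sqrt{h\vee\delta}$.

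**Proposition 4.2.** If $s\ge\varepsilon$, then $|W_s-V_h|\le Cs$, $|\nabla W_s|+|D^2W_s|\le C$, and
$$\big|H_\delta^\mu W_s(x)+\Gamma_s(x,\mu)\big|\le C(\varepsilon/s)^2\,\Gamma_s(x,\mu)+Cs\qquad\forall x,\mu .$$

Take $s$ to be a large multiple of $\varepsilon$. Since $\Gamma_s\ge0$, the function $W_s$ bounds the value of every policy from above, up to $O(\varepsilon)$.

For the lower bound we use $2W_s-W_S$, whose residual is approximately $\Gamma_S-2\Gamma_s$. If $S$ is a large multiple of $s$, then (3.2) makes this residual at least $-C\varepsilon$ at every greedy action.

## 5 Examples

Both examples are one-dimensional, with $\beta=1$ and $\Omega=0$. The first shows that the rate in Theorem 4.1 is optimal.

**Theorem 5.1.** There are a problem satisfying Assumptions 2.1 and 2.2 and a constant $c>0$ with the following property. For all sufficiently small $h>0$ and $\delta\ge0$, every policy $\pi$ greedy at $h$ has $V_0-V_\delta^\pi\ge c\sqrt{h\vee\delta}$.

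The second shows what can happen without noise. A greedy agent pays a one-time cost of order $h$ to align its state with the lattice $h\mathbb Z$. At twice the frequency, it keeps losing this alignment and keeps paying.

**Theorem 5.2.** There is a three-action problem with $\sigma=0$, satisfying Assumption 2.1, in which:

1. for one action $a$ and every $x\in[-1,-\frac12]$, $A_h(x,a)$ has no limit as $h\downarrow0$;
2. for all sufficiently small $h$, every policy $\pi$ greedy at $h$ has $V_{h/2}^\pi(-1)\le-10^{-4}$, whereas $V_{h/2}(-1)\ge-h$.

## 6 Related Work

The closest work is that of Pham, Zhang and Zhu [14]. They derive convergence rates for the gap between the policy induced by a regularized discrete-time Bellman equation and the optimal continuous-time feedback. We know of no earlier bound that covers action-dependent diffusion together with unregularized greedy policies, or that covers all pairs $(h,\delta)$.

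Krylov [12] bounded $V_0-V_h$ by $O(h^{1/6})$ when $\Omega=0$, and Jakobsen, Picarelli and Reisinger [8] improved this to $O(h^{1/4})$. Both results allow degenerate noise. Bayraktar and Kara [4] used them to analyze $Q$-learning. In these works, a policy is executed at the interval for which it was computed, and Theorem 5.2 shows that degenerate problems require some such restriction. The use of a mollified discrete value as a supersolution is due to Krylov. Jia, Ouyang and Zhang [9] quantify the effect of sampled execution on a fixed policy with regular coefficients.

Estimates for fully nonlinear difference equations on lattices were obtained by Holtby [7]. Our Appendix A combines Caffarelli's polynomial iteration [5], the compactness method of Avellaneda and Lin [1], the stability argument of Barles and Souganidis [3], and reflection coupling [13]. Lemma B.1 is one step of the classical parametrix method [6]. The new ingredients are the relative estimate of Theorem 3.4 and its use in the two-scale test function $2W_s-W_S$.

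## 7 Conclusion

Under nondegenerate noise, optimal advantages have a continuous-time limit, and their greedy policies transfer between frequencies at the optimal square-root rate. Without noise, neither statement need hold. Our constants depend on the dimension and are not explicit, and we do not claim that the exponent in Theorem 3.2 is sharp. We leave open whether smoother data give first-order transfer uniformly in the regularizer.

## A Bellman Operators with Frozen Coefficients

In both appendices, $\kappa:=\sqrt h$ and $m:=d+6$. Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. For $\nu\in\mathscr P(\mathsf S)$ and $t>0$, set
$$M_t^\nu v:=\int\varphi_{t\Sigma}*v\;\nu(\mathrm d\Sigma),\qquad \Delta_t^\nu v:=\frac{M_t^\nu v-v}{t},\qquad \Delta_0^\nu v:=\frac12\int\Sigma:D^2v\;\nu(\mathrm d\Sigma).$$
We write $M_t^\Sigma$ and $\Delta_t^\Sigma$ when $\nu$ is a point mass. On polynomials of degree at most three, $\Delta_t^\nu=\Delta_0^\nu$.

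A *frozen operator* has the form
$$F_h[v]:=\sup_i\big(\Delta_h^{\nu_i}v+k_i\big),$$
where the $k_i$ are real constants that are bounded above.

We use the Evans–Krylov theorem in the following form [5, Theorem 6.6]. *If $F$ is convex and uniformly elliptic, and $v$ is a continuous viscosity solution of $F(D^2v)=0$ in $B_1$, then*
$$\|v\|_{C^{2,\bar\alpha}(\overline B_{1/2})}\le C\big(\|v\|_{L^\infty(B_1)}+|F(0)|\big),$$
*where $\bar\alpha\in(0,1)$ and $C$ depend only on $d$ and the ellipticity constants.* We fix $\alpha:=\bar\alpha/2$.

**Lemma A.1.** There are constants $\omega,\epsilon_0\in(0,\frac14)$ with the following property. Suppose $h\le\epsilon_0$, $v$ is continuous, $|v|\le\langle y\rangle_1^m$, and $|F_h[v]|\le\epsilon_0\langle y\rangle_1^m$ for some frozen operator. Then some quadratic $P$, with coefficients bounded by $C$, satisfies $|v-P|\le\omega^{2+\alpha}\langle y\rangle_\omega^m$ on $\mathbb R^d$.

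*Proof.* Suppose the hypotheses hold with some $\epsilon<\frac14$ in place of $\epsilon_0$.

**Step 1: A priori bounds.** The open sets $\{\Delta_h^{\nu_i}v+k_i>-2\epsilon\langle y\rangle_1^m\}$ cover $\mathbb R^d$. A countable subcover gives a Borel choice $i(y)$ of a set containing $y$.

Let $n:=\lfloor1/h\rfloor$. Consider a process $Y$ started at $y$. At time $jh$ it selects an index $i_j$ based on the past and draws $\Sigma_j\sim\nu_{i_j}$. It then follows $\mathrm dY=\Sigma_j^{1/2}\mathrm dB$ for time $h$. For $t\le1$ we have $\mathbb E\langle Y_t\rangle_1^{2m}\le C\langle y\rangle_1^{2m}$. By telescoping, the quantity
$$\mathbb Ev(Y_{nh})-v(y)+h\,\mathbb E\sum_{j<n}k_{i_j} \tag{A.1}$$
is always at most $C\epsilon\langle y\rangle_1^m$. It is at least $-C\epsilon\langle y\rangle_1^m$ under the feedback $i_j=i(Y_{jh})$. Take $y=0$, first with a constant index and then with the feedback. Since $nh\ge\frac12$, we get $|\sup_ik_i|\le C$.

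Now run $Y$ with the feedback. Start $Y'$ at $y'\ne y$, using the same $i_j$ and $\Sigma_j$. Let $e:=(y'-y)/|y'-y|$, and let $u_j$ be the unit vector along $\Sigma_j^{-1/2}e$. Drive $Y'$ by $(I-2u_ju_j^\top)\,\mathrm dB$ until the processes meet, and by $\mathrm dB$ afterward. This driver is again a Brownian motion.

Before the meeting time, $Y'-Y$ equals $e$ times a continuous scalar martingale with quadratic variation rate at least $4/\Lambda$. Hence $\mathbb P(Y_{nh}\ne Y'_{nh})\le C|y-y'|$. Subtract the two instances of (A.1), apply Cauchy–Schwarz, and then exchange the roles of $y$ and $y'$. This gives
$$|v(y)-v(y')|\le C(1+R)^m\big(|y-y'|^{1/2}+\epsilon\big)\qquad\forall y,y'\in B_R(0).$$

**Step 2: Compactness.** Consider a sequence of such data with $\epsilon\to0$. By Step 1, along a subsequence, $v$ converges locally uniformly to a continuous function $v_\infty$. The convex, uniformly elliptic functions
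$$F(M):=\sup_i\Big(\tfrac12\int\Sigma:M\,\mathrm d\nu_i+k_i\Big)$$
are equi-Lipschitz and satisfy $|F(0)|\le C$. We may therefore assume that they converge locally uniformly to some $F_\infty$.

Let $\phi$ be quadratic, and suppose $v_\infty-\phi$ has a strict maximum over a closed ball at its center. The maximum points $\hat y$ of $v-\phi$ over that ball converge to the center. Gaussian tails and the growth bound on $v$ give $\sup_\nu\Delta_h^\nu(v-\phi)(\hat y)\le o(1)$. Hence
$$-o(1)\le F_h[v](\hat y)\le F(D^2\phi)+o(1).$$
Minima are treated in the same way. So $F_\infty(D^2v_\infty)=0$ in the viscosity sense.

By Evans–Krylov, the quadratic Taylor polynomial $P$ of $v_\infty$ at $0$ has coefficients bounded by $C$. For any $\omega\in(0,1)$,
$$|v_\infty-P|\le C|y|^{2+2\alpha}\le C\omega^{2+2\alpha}\langle y\rangle_\omega^m\quad\text{if }|y|\le\tfrac12,$$
$$|v-P|\le C|y|^m\le C\omega^m\langle y\rangle^m_\omega\quad\text{if }|y|>\tfrac12.$$
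Fix $\omega$, depending only on $d$ and $\Lambda$, so that both right-hand sides are at most $\frac12\omega^{2+\alpha}\langle y\rangle_\omega^m$. The conclusion of the lemma then holds far enough along the subsequence. So there is no sequence of counterexamples with $\epsilon\to0$. ∎

**Lemma A.2.** Let $R\ge\kappa$ and let $v$ be continuous. Suppose that, for some frozen operator and all $y$,
$$|v(y)|\le NR^2\langle y-z\rangle_R^m,\qquad |F_h[v](y)|\le N\,\frac{\kappa+|y-z|}{R}\,\langle y-z\rangle_R^{m-1}.$$
Then some quadratic $P$ satisfies, for all $y$,
$$|v(y)-P(y)|\le CNR^{-\alpha}(\kappa+|y-z|)^{2+\alpha}\langle y-z\rangle_R^m. \tag{A.2}$$
Moreover, for $\kappa\le t\le R$,
$$t^{-2}|P(z)|+t^{-1}|\nabla P(z)|+|D^2P|\le Ct^{-2}\operatorname{avg}_{B_t(z)}|v|+CN(t/R)^\alpha. \tag{A.3}$$

*Proof.* By translating and rescaling, assume $z=0$, $R=1$ and $N=\epsilon_0$. Let $J\ge0$ be the first integer with $h>\epsilon_0\omega^{2J}$. Then $\omega^J$ is comparable to $\kappa$. Starting from $P_0=0$, we construct quadratics with
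$$|v-P_j|\le\omega^{j(2+\alpha)}\langle y\rangle^m_{\omega^j}\qquad(0\le j\le J).$$

Given $P_j$ with $j<J$, put $t:=\omega^j$ and $\tilde v(y):=t^{-2-\alpha}(v-P_j)(ty)$. The frozen operator with constants $t^{-\alpha}(k_i+\Delta_0^{\nu_i}P_j)$ satisfies
$$|\tilde F_{h/t^2}[\tilde v](y)|=t^{-\alpha}|F_h[v](ty)|\le\epsilon_0\langle y\rangle_1^m,$$
because $\kappa\le t\le1$. Lemma A.1 yields $P_{j+1}$, with $|P_{j+1}-P_j|\le Ct^\alpha(t+|y|)^2$.

Set $P:=P_J$. For $|y|\le1$, choose $j\le J$ with $\omega^j$ comparable to $\kappa+|y|$. For $|y|>1$, choose $j=0$. Adding the increments from $j$ to $J$ to the bound on $v-P_j$ proves (A.2).

By equivalence of norms on quadratics, the left side of (A.3) is at most $Ct^{-2}\operatorname{avg}_{B_t(z)}|P|$. So (A.3) follows from (A.2). ∎

## B Proofs

### B.1 The Optimal Advantage

We prove Proposition 3.1 and Theorem 3.4 here. The proof of Theorem 3.2 uses Theorem 4.1 and is given in Section B.2. We start by comparing the true transitions with frozen ones.

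**Lemma B.1.** Fix $y$. Suppose $f$ is continuous, $|p|\le N$, and $|f(y')-f(y)-p\cdot(y'-y)|\le N(\kappa+|y'-y|)^2$ for all $y'$. Then, for all $z$ and $a$,
$$\Big|\frac{\mathcal P_h^af(y)-f(y)}h-b(z,a)\cdot p-\Delta_h^{\Sigma(z,a)}f(y)\Big|\le CN(\kappa+|y-z|).$$

*Proof.* We suppress $a$ and start $X$ at $y$. The affine part of $f$ is handled by
$$\mathbb EX_h-y=hb(z)+O\big(h(\kappa+|y-z|)\big).$$
So assume that $f(y)=0$ and $p=0$. Let $\Phi_t:=\varphi_{2\Lambda tI}$. For $\Sigma,\Sigma'\in\mathsf S$, direct differentiation gives
$$|\xi|^l\,|D^j\varphi_{t\Sigma}(\xi)|\le Ct^{(l-j)/2}\Phi_t(\xi)\quad(l\le1,\ j\le4),\qquad |\varphi_{t\Sigma}-\varphi_{t\Sigma'}|\le C|\Sigma-\Sigma'|\,\Phi_t. \tag{B.1}$$

Define $u(t,x):=\int\varphi_{t\Sigma(y')}(x-y')f(y')\,\mathrm dy'$. By (B.1), $u$ has at most quadratic growth, and $u(t,\cdot)\to f$ locally uniformly as $t\downarrow0$. If $\mathcal L$ is the generator of (2.1), then
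$$(\mathcal L-\partial_t)u(t,x)=\int\Big[\tfrac12(\Sigma(x)-\Sigma(y')):D^2\varphi_{t\Sigma(y')}+b(x)\cdot\nabla\varphi_{t\Sigma(y')}\Big](x-y')\,f(y')\,\mathrm dy' .$$
For $t\le h$, this is bounded in absolute value by $CNt^{-1/2}(h+|x-y|^2)$. Itô's formula for $u(h-t,X_t)$ therefore gives $|\mathcal P_hf(y)-u(h,y)|\le CNh^{3/2}$. Finally,
$$|u(h,y)-M_h^{\Sigma(z)}f(y)|\le C\int|y'-z|\,\Phi_h(y-y')\,|f(y')|\,\mathrm dy'\le CNh(\kappa+|y-z|).\qquad∎$$

**Proof of Proposition 3.1.** Let $N\ge1$ be the least number such that every $z$ has a vector $p_z$ with
$$|p_z|\le N,\qquad|V_h(y)-V_h(z)-p_z\cdot(y-z)|\le N(\kappa+|y-z|)^2\quad\forall y. \tag{B.2}$$
Taking $p_z=0$ shows that $N\le C/h$. We will show that $N\le C$.

Compare the expansions at $y$ and $z$ on the ball of radius $\kappa+|y-z|$ around $y$. Together with the boundedness of $V_h$, this gives
$$|p_y-p_z|+|V_h(y)-V_h(z)|\le CN(\kappa+|y-z|). \tag{B.3}$$
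Put $k(z,a):=r(z,a)+b(z,a)\cdot p_z-\beta V_h(z)$. We have $r_h(y,a)=r(z,a)+O(\kappa+|y-z|)$ and $|\mathcal P_h^aV_h-V_h|\le CNh$. So Lemma B.1 and (B.3) give
$$\big|A_h(y,a)-\Delta_h^{\Sigma(z,a)}V_h(y)-k(z,a)\big|\le CN(\kappa+|y-z|). \tag{B.4}$$

Define a frozen operator $F^z$, indexed by $\mu$, as follows. Its measure $\nu_\mu$ is the law of $\Sigma(z,a)$ under $a\sim\mu$. Its constant is $k_\mu:=\int k(z,a)\,\mu(\mathrm da)-\Omega(\mu)$. The Bellman equation and (B.4) imply
$$|F_h^z[V_h](y)|\le CN(\kappa+|y-z|). \tag{B.5}$$

Lemma A.2 with $R=1$ now gives a quadratic $P_z^h$. Let $t\in[\kappa,1]$. Then (B.2) holds with $p_z=\nabla P_z^h(z)$ and with constant $Ct^{-2}+CNt^\alpha$. For $|y-z|\le t$, this follows from (A.2) and (A.3). For $|y-z|>t$, it follows from (A.3) and the boundedness of $V_h$. By minimality,
$$N\le Ct^{-2}+CNt^\alpha .$$
Fix $t$ so small that the last term is at most $N/2$. If $\kappa\le t$, we obtain $N\le C$. If $\kappa>t$, the same follows from $N\le C/h$.

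Now (A.3) on the unit ball bounds the coefficients of $P_z^h$, and (A.2) proves the claim on $B_1(z)$. Outside that ball, the claim follows from the bounds on $V_h$ and on the coefficients. ∎

From now on, we use (B.2)–(B.5) with $p_z=\nabla P_z^h(z)$ and $N=C$. We also need three elementary properties of $\rho_s$, which has first moment $O(s)$:
$$\rho_s(y+y')\le C\rho_s(y)\langle y'\rangle_s^{d+2},\qquad|D^j\rho_s(y)|\le C(s+|y|)^{-j}\rho_s(y)\quad(j\le4),\qquad\rho_s*\rho_s\le C\rho_s. \tag{B.6}$$
For the last one, note that one of the two arguments in the convolution at $y$ has norm at least $|y|/2$.

Fix $x$ and $\mu$. Let $(\nu,k)$ be the measure and constant of $F^x$ at index $\mu$, and define the *frozen gap*
$$g:=-\Delta_h^\nu V_h-k .$$
By (B.4), $|g(y)-G_h(y,\mu)|\le C(\kappa+|y-x|)$. Abbreviate $\Gamma_s:=\Gamma_s(x,\mu)$ and $\theta_s:=\Gamma_s+s$. Since $G_h\ge0$, for $s\ge\kappa$ we have
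$$|\rho_s*g(x)-\Gamma_s|\le Cs,\qquad\rho_s*|g|(y)\le C\theta_s\langle y-x\rangle_s^{d+2}. \tag{B.7}$$
The next lemma shows that this single gap controls $V_h$ up to a cubic polynomial.

**Lemma B.2.** For $s\ge\kappa$, we can write $V_h=U+E$, with $U$ smooth, so that pointwise
$$s^{-2}\rho_s*|E|+s^2|D^4U|+s^2|D^4W_s|\le C\rho_s*|g| .$$

*Proof.* Let $M:=M_h^\nu$ and $n:=\lceil s^2/h\rceil$, so that $s^2\le nh\le2s^2$. Since $V_h-MV_h=h(g+k)$, we may take
$$E:=h\sum_{j=0}^{n-1}M^jg,\qquad U:=M^nV_h+nhk .$$
Because $\mathsf S$ is convex, $M^j$ for $j\ge1$ is convolution with a mixture of densities $\varphi_{jh\Sigma}$, $\Sigma\in\mathsf S$. By (B.6), $M^j\rho_s\le C\rho_s$ for $j\le n$. This bounds $\rho_s*|E|$.

Next, $D^4M^jV_h\to0$ as $j\to\infty$, since $V_h$ is bounded. Hence $D^4U=h\sum_{j\ge n}D^4M^jg$. By (B.1), the kernel of this sum is bounded by
$$Ch\sum_{j\ge n}(jh)^{-2}\Phi_{jh}(y)\le Ch\sum_{j\ge n}(jh+|y|^2)^{-2-d/2}\le C(s^2+|y|^2)^{-1-d/2}\le Cs^{-2}\rho_s(y).$$
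This bounds $D^4U$. Finally, $D^4W_s=\rho_s*D^4U+D^4\rho_s*E$, and (B.6) completes the proof. ∎

**Proof of Theorem 3.4.** Translate so that $x=0$. Write $\theta:=\theta_S$, $\langle\cdot\rangle:=\langle\cdot\rangle_S$ and $w(y):=\langle y\rangle^m$. Note that $w(y)\le w(z)\langle y-z\rangle^m$.

**Step 1: Removing a cubic.** Apply Lemma B.2 at scale $S$. Let $T$ be the cubic Taylor polynomial of $U$ at $0$, and set $v:=V_h-T$. By (B.7), $|U-T|\le C\theta S^2w$. Also, $\operatorname{avg}_{B_S(z)}|E|\le C\rho_S*|E|(z)$. Therefore
$$\operatorname{avg}_{B_S(z)}|v|\le C\theta S^2w(z)\qquad\forall z. \tag{B.8}$$
Define
$$N:=\theta+\sup_y\frac{S^{-2}|v(y)|+\sup_{\nu'}|\Delta_h^{\nu'}v(y)|}{w(y)} .$$
This is finite, because $V_h$ is bounded and $T$ is cubic. It also satisfies $N\ge S$. We will show that $N\le C\theta$.

**Step 2: An equation for $v$.** The coefficients of $T$ need not be controlled by $\theta$. Convexity lets us proceed without bounding them. Fix $z$, let $(\nu_i,k_i)$ be the data of $F^z$, and set
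$$\Psi(y,y'):=\sup_i\big[\Delta_h^{\nu_i}v(y)+k_i+\Delta_0^{\nu_i}T(y')\big].$$
Each $\Delta_0^{\nu_i}T$ is affine, so $\Psi(y,\cdot)$ is convex. By (B.5) and the definition of $N$,
$$|\Psi(y,y)|=|F_h^z[V_h](y)|\le C(\kappa+|y-z|),\qquad|\Psi(y,y')-\Psi(y',y')|\le N\big(w(y)+w(y')\big).$$
Let $L:=S\langle y-z\rangle$. These bounds and $N\ge S$ give $|\Psi(y,\cdot)|\le CNw(z)\langle y-z\rangle^m$ on $B_{2L}(z)$.

A convex function bounded in absolute value by $K$ on $B_{2L}(z)$ is $(2K/L)$-Lipschitz on $B_L(z)$. The latter ball contains both $y$ and $z$. Hence
$$|\Psi(y,z)|\le CNw(z)\,\frac{\kappa+|y-z|}{S}\,\langle y-z\rangle^{m-1}.$$

The function $y\mapsto\Psi(y,z)$ is a frozen operator applied to $v$. Also, $|v(y)|\le Nw(z)S^2\langle y-z\rangle^m$. So Lemma A.2 with $R=S$ gives a quadratic $P_z$ such that
$$|v(y)-P_z(y)|\le CNw(z)S^{-\alpha}(\kappa+|y-z|)^{2+\alpha}\langle y-z\rangle^m. \tag{B.9}$$
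In particular, for every $\nu'$,
$$S^{-2}|v(z)-P_z(z)|+|\Delta_h^{\nu'}v(z)-\Delta_0^{\nu'}P_z|\le CNw(z)(\kappa/S)^\alpha. \tag{B.10}$$

**Step 3: Absorption.** Let $\kappa/S\le\tau\le1$. Apply (A.3) with $t=\tau S$, use (B.8) and (B.10), and take the supremum over $z$. We obtain
$$N\le C\tau^{-d-2}\theta+C\tau^\alpha N .$$
Fix $\tau$ so small that the last term is at most $N/2$. This choice is admissible once $S\ge\kappa/\tau$, which is the hypothesis of the theorem. Thus $N\le C\theta$.

**Step 4: Returning to the gap.** Let $|y|\le S$ and $t:=\kappa+|y|$. Comparing (B.9) at the centers $0$ and $y$ on $B_t(0)$ gives $|D^2P_y-D^2P_0|\le C\theta(t/S)^\alpha$. By (B.10),
$$|\Delta_h^\nu v(y)-\Delta_h^\nu v(0)|\le C\theta(t/S)^\alpha .$$
Now $g=-\Delta_h^\nu v-\ell$, where $\ell:=k+\Delta_0^\nu T$ is affine. By (B.7) and Step 3, $\operatorname{avg}_{B_S(0)}|\ell|\le C\theta$, so $|\nabla\ell|\le C\theta/S$. Therefore $|g(y)-g(0)|\le C\theta(t/S)^\alpha$. Replacing $g$ by $G_h(\cdot,\mu)$ costs $Ct\le C\theta(t/S)^\alpha$. This proves (3.1).

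For (3.2), integrate (3.1) against $\rho_s$ over $B_S(0)$. Outside that ball, use $G_h\ge0$ and $\rho_s\le C(s/S)^2\rho_S$. ∎

### B.2 Frequency Transfer

**Proof of Proposition 4.2.** By (B.3) and (B.6), $|W_s-V_h|\le Cs$ and $|\nabla W_s|\le C$. Convolution with $\rho_s$ preserves affine functions. Integrating the remainder in (B.2) against $\nabla\rho_s$ and $D^2\rho_s$ therefore gives
$$|\nabla W_s(x)-p_x|\le Cs,\qquad|D^2W_s(x)|\le C .$$
It follows that
$$H_\delta^\mu W_s(x)=\Delta_\delta^\nu W_s(x)+k+O(s).$$
For $\delta=0$ this is immediate. For $\delta>0$ it follows from Lemma B.1, with step $\delta$ and $y=z=x$.

Lemma B.2 and (B.7) give $|D^4W_s(y)|\le Cs^{-2}\theta_s\langle y-x\rangle_s^{d+2}$. Expanding $W_s$ to third order at $x$, we get
$$|\Delta_t^\nu W_s(x)-\Delta_0^\nu W_s(x)|\le Cts^{-2}\theta_s\qquad(0\le t\le s^2).$$
Using this with $t=\delta$ and $t=h$, we may replace $\Delta_\delta^\nu$ by $\Delta_h^\nu$ at a cost of $C(\varepsilon/s)^2\theta_s$. Finally, convolutions commute, so
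$$\Delta_h^\nu W_s(x)+k=-\rho_s*g(x)=-\Gamma_s+O(s).\qquad∎$$

**Proof of Theorem 4.1.** Take $s:=K_1\varepsilon$ and $S:=K_2s$, where $K_1,K_2\ge1$ are constants. Choose $K_1$ so that the coefficient of $\Gamma_s$ on the right side of Proposition 4.2 is at most $\frac14$. The same then holds at scale $S$. Choose $K_2$ so that Theorem 3.4 applies and (3.2) gives
$$\Gamma_s\le G_h(x,\mu)+\tfrac14(\Gamma_S+S).$$

Set $W:=2W_s-W_S$. Both $W_s$ and $W$ are within $C\varepsilon$ of $V_h$. Since $H_\delta^\mu$ is an affine map, for all $x$ and $\mu$,
$$H_\delta^\mu W_s(x)\le C\varepsilon, \tag{B.11}$$
$$H_\delta^\mu W(x)\ge-\tfrac52\Gamma_s+\tfrac34\Gamma_S-C\varepsilon\ge-\tfrac52G_h(x,\mu)-C\varepsilon. \tag{B.12}$$

Let $f\in\{W_s,W\}$. For $\delta>0$, telescoping gives
$$V_\delta^\pi(x)-f(x)=\mathbb E\sum_{j\ge0}\delta e^{-\beta j\delta}\,H_\delta^{\pi(X_{j\delta})}f(X_{j\delta}),$$
and the weights sum to at most $1+1/\beta$. For $\delta=0$, Itô's formula gives the analogous identity with right side $\mathbb E\int_0^\infty e^{-\beta t}H_0^{\mu_t}f(X_t)\,\mathrm dt$. It holds for every control and every weak solution.

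By (B.11), every policy executed at interval $\delta$ has value at most $V_h+C\varepsilon$. When $\delta=0$, so does every control. By (B.12), every $\eta$-greedy policy has $V_\delta^\pi\ge V_h-C(\varepsilon+\eta)$.

A $\kappa$-greedy policy exists, because the open sets $\{G_h(\cdot,\mu)<\kappa\}$ cover $\mathbb R^d$ and admit a countable subcover. Taking $\delta=0$ thus gives $\|V_h-V_0\|_\infty\le C\sqrt h$. Since $h$ is arbitrary, also $\|V_\delta-V_0\|_\infty\le C\sqrt\delta$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.2.** Fix $z$, and let $P_z^0$ be a subsequential limit of $P_z^h$ as $h\downarrow0$. Proposition 3.1 and Theorem 4.1 give $|V_0-P_z^0|\le C|y-z|^{2+\alpha}$, with coefficients bounded uniformly in $z$. By the polynomial characterization of Hölder spaces, $V_0\in C^{2,\alpha}$ and $P_z^0$ is its Taylor polynomial at $z$.

Let $t:=\kappa^{1/3}$. On $B_t(z)$ we have $|P_z^h-P_z^0|\le C(\kappa+t^{2+\alpha})$. The coefficients of the two polynomials therefore differ by at most $C(\kappa t^{-2}+t^\alpha)\le Ch^{\alpha/6}$. By (B.4) at $y=z$ and Proposition 3.1,
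$$A_h(z,a)=r(z,a)+b(z,a)\cdot\nabla P_z^h(z)+\tfrac12\Sigma(z,a):D^2P_z^h-\beta V_h(z)+O(\kappa^\alpha).$$
The right side is within $Ch^{\alpha/6}$ of $A_0(z,a)$. ∎

### B.3 Examples

**Proof of Theorem 5.1.** Take $\mathsf A=\mathbb R/\mathbb Z$, $b=0$, $\sigma=1$ and $r(x,a)=-\psi(x-a)$. Here $\psi$ is $1$-periodic, with $\psi(u)=\min\{u,2(1-u)\}$ on $[0,1]$. Choosing $a=x \bmod 1$ shows that $V_0=0$.

Put $f_0:=\psi$ and $f_h(u):=h^{-1}\mathbb E\int_0^he^{-t}\psi(u+B_t)\,\mathrm dt$. Actions do not affect the state. So a greedy action has $x-a\equiv u_h \pmod 1$, where $u_h\in[-\frac12,\frac12]$ minimizes $f_h$. Since $\psi$ is $2$-Lipschitz,
$$f_\delta(u)\ge e^{-1}\big(|u|-2\sqrt\delta\big)\qquad(|u|\le\tfrac12,\ 0\le\delta\le1). \tag{B.13}$$
As $f_h(0)\le2\kappa$, it follows that $u_h=O(\kappa)$.

As $h\downarrow0$, the functions $\kappa^{-1}f_h(\kappa u)$ converge locally uniformly to
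$$f(u):=\int_0^1\mathbb E\max\{u+B_t,\,-2(u+B_t)\}\,\mathrm dt .$$
This function has a positive minimum, and $f'(0)=-\frac12$. Hence, for some $c_1>0$ and all small $h$, we have $\min f_h\ge c_1\sqrt h$, and every minimizer has $|u_h|\ge c_1\sqrt h$.

Under execution at interval $\delta$, each decision of a greedy policy costs at rate $f_\delta(u_h)$ for some minimizer $u_h$. If $\sqrt\delta\le c_1\sqrt h/4$, then (B.13) bounds this rate below by $c_1\sqrt h/(2e)$. Otherwise, we use $\min f_\delta\ge c_1\sqrt\delta$. In both cases the rate is at least a constant multiple of $\sqrt{h\vee\delta}$. The discount weights have total mass at least one, so the claim follows. ∎

**Proof of Theorem 5.2.** Take $\mathsf A=\{0,\frac13,1\}$, $b(x,a)=a$, $\sigma=0$, and costs
$$-r(x,0)=|x|\wedge1,\qquad -r(x,1)=x_+\wedge1,\qquad -r(x,\tfrac13)=(x_+\wedge1)+\tfrac1{100}e^{2(x\wedge1)}.$$
Call the exponential term the *fee*. Let $h$ be small, and let $x\in[-1,-\frac12]$ satisfy $\operatorname{dist}(x,h\mathbb Z)\ge h/4$. We claim that $\frac13$ is the only greedy action at $x$.

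If action $0$ is greedy at a state, then playing it forever is optimal. It is greedy at every nonnegative state, because the state cannot decrease. So each greedy action at $x$ begins an optimal plan of the following form: finitely many nonzero actions, each taken at a negative state, and then $0$ forever. Such a plan stops at some $z<h$. We rule out the two ways in which it could fail to begin with $\frac13$.

**Case 1: The plan never uses $\frac13$.** Then $z\in x+h\mathbb Z$, and the plan costs at least $e^{x-z}|z|\ge e^{x-h}h/4$.

One of $x$, $x+h/3$, $x+2h/3$ lies within $h/6$ of $h\mathbb Z$. So we may instead play $\frac13$ at most twice, play $1$ until the state is within $h/6$ of the origin, and stop. This costs at most $h/50+h^2+e^{x+h}h/6$. Since $e^{-1}/12>1/50$, it is strictly cheaper for small $h$.

**Case 2: The plan begins with $j\ge1$ copies of $1$, followed by $\frac13$.** Move that action $\frac13$ to the front. The state after $j+1$ steps is unchanged. The discounted fee for that step falls from $e^{jh}I$ to $I$, where
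$$I:=\frac1{100}\int_0^he^{-t}e^{2(x+t/3)}\,\mathrm dt\ge10^{-3}h .$$
The remaining cost of these steps is at most $h^2$. It is zero unless the state passes the origin, which forces $jh\ge\frac13$. Either way, the new plan is strictly cheaper for small $h$. This proves the claim.

For part 1, fix $x\in[-1,-\frac12]$. By the claim, $A_h(x,\frac13)=0$ whenever $\operatorname{dist}(x,h\mathbb Z)\ge h/4$. If instead $x\in h\mathbb Z$, then $V_h(x)=0$, and so $A_h(x,\frac13)\le-I/h\le-10^{-3}$. Each situation occurs along a sequence $h\downarrow0$.

For part 2, execute a greedy policy from $-1$ at interval $h/2$. Until time $\frac12$, the state remains in $[-1,-\frac12]$. If action $1$ is played there, the state is at distance less than $h/4$ from $h\mathbb Z$. The next state is then at distance greater than $h/4$, so action $1$ is never played twice in a row.

For small $h$, the other two actions thus occupy at least $\frac15$ units of time before time $\frac12$. Both cost at rate at least $e^{-2}/100$. Hence
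$$V_{h/2}^\pi(-1)\le-e^{-5/2}/500<-10^{-4}.$$
By contrast, playing $1$ and stopping at the last nonpositive state costs at most $h/2$. ∎
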